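# A Subcubic Approximation Scheme for the Sparsest Cut Semidefinite Program using the Multiplicative Weights Update Method

Claude

*Autonomous unpublished manuscript*

## Abstract

*The Goemans–Linial relaxation of Sparsest Cut is a semidefinite program (SDP) with $\Theta(n^3)$ triangle inequalities. Earlier Lagrangian methods satisfy these inequalities only up to an additive error, which may have to be polynomially small to be useful. We give a randomized algorithm that finds an exactly feasible solution with value within a factor $1+\varepsilon$ of the optimum. It applies to connected undirected graphs with arbitrary polynomially bounded integer capacities and demands. Its running time is $\tilde O(n^{\omega+1/2}/\varepsilon^4)$, where $\omega$ is the exponent of matrix multiplication. For fixed $\varepsilon$ this is $O(n^{2.88})$, which is less than the number of constraints. Any list of further inequalities that are valid for cuts, and have bounded support and bounded integer coefficients, can be added at a cost nearly linear in its length.*

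## 1. Introduction

An instance of SPARSEST CUT consists of a set $V$ of $n$ vertices, with a capacity $c_{xy}\ge0$ and a demand $d_{xy}\ge 0$ for each unordered pair. One seeks the cut with the least ratio of capacity to demand. For a table of distances $D$ write $c(D)=\sum_{x<y}c_{xy}D_{xy}$, and define $d(D)$ likewise. The relaxation of Goemans [11] and Linial [16] is

$$\begin{aligned} \min\ & c(D)/d(D)\\ D_{xy}&=\|v_x-v_y\|_2^2 && x,y\in V\\ D_{xz}&\le D_{xy}+D_{yz} && x,y,z\in V\end{aligned}\tag{1}$$

where the $v_x$ are vectors. Fixing $d(D)=1$ turns (1) into an SDP. We denote its optimum by $\alpha^*$.

Arora, Rao, and Vazirani [8] rounded this relaxation with a loss of $O(\sqrt{\log n})$ for uniform demands. Arora, Lee, and Naor [7] nearly matched that factor for general demands, and Chang, Naor, and Ren [10] matched it.

Solving (1) has remained expensive. It has $\Theta(n^2)$ variables, so general-purpose interior point and cutting plane methods [12, 14, 25] work with linear systems of at least that order. We know of no earlier running time below $n^4$ for solving it to within a factor $1+\varepsilon$.

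Arora, Hazan, and Kale [5] applied the multiplicative weights (MW) method to the case of uniform demands. In time $\tilde O(n^3/\varepsilon^2)$ they satisfy every constraint up to an additive $\varepsilon$. As they observe, the error must be made comparable to the average length of an edge before the solution can be rounded. They name general SPARSEST CUT as an application that their method cannot handle for this reason.

Later work found ways to avoid solving the SDP. The primal-dual algorithms of Arora and Kale [6] and Sherman [23] stop as soon as they find either a sparse cut or a flow. They are fast, but they determine $\alpha^*$ only up to a factor of order $\sqrt{\log n}$. Width-independent solvers [2] need positive semidefinite constraint matrices, whereas a triangle inequality is indefinite. (Even among positive SDPs their scope is limited [13].)

The difficulty is one of *width*, the ratio between the range of a constraint and the accuracy required of it. Suppose that $D_{xy}=a$ is tiny and that $z$ is at distance 1 from $x$. Positive semidefiniteness allows $D_{xz}-D_{yz}$ to be about $\sqrt a$, while the triangle inequality requires it to be at most $a$. This requirement cannot simply be relaxed. Lee and Moharrami [15] showed that a metric can be within a constant factor of a squared Euclidean distance and yet be far from every feasible solution of (1).

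**Our work.** Like [5], we split the problem into an outer SDP of low width and an inner SDP of high width. Three new ingredients make such a split possible for (1).

The first is a repair procedure. We rewrite the vectors in a basis given by a Räcke tree [19]. If the violations of the triangle inequalities are bounded by a tree metric, then adding an ultrametric removes them exactly. The price is proportional to the cost of the tree metric. Measured in this way, the triangle inequalities have polylogarithmic width on matrices with suitably bounded entries.

The second concerns the inner SDP, which consists of these $\Theta(n^2)$ entry bounds and the positive semidefinite constraint. We show that the latter need only hold to accuracy about $1/\sqrt n$ in a weighted Frobenius norm. An accelerated gradient method reaches this accuracy in $\tilde O(\sqrt n/\varepsilon)$ iterations.

The third deals with the fact that the correct entry bounds depend on the unknown optimum. We let the inner SDP exceed them at a bounded price, and we learn them from these prices by a second use of multiplicative weights.

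Several ideas come from elsewhere. Cut hierarchies serve as preconditioners for maximum flow in [24]. Nearly feasible SDP solutions are repaired by mixing in a fixed interior solution in [21]; our repair is a multiscale version of that idea, with relative error. The exponential potential follows Young [26]. Evaluating minima of sums by multiplying matrices of exponentials goes back to work on shortest paths [4], and subtracting a nearby row to keep the exponents small is used in [9].

### 1.1. Overview of our results

Throughout, the capacities and demands are nonnegative integers bounded by $n^{O(1)}$, the pairs of positive capacity form a connected graph, some demand is positive, and $0<\varepsilon\le1$. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$. Time is measured in bit operations.

We let $\omega$ be any constant such that $n\times n$ matrices of $b$-bit integers can be multiplied in time $\tilde O(n^\omega b)$. One may take $\omega=2.372$ [3], and a recent preprint [17] gives any $\omega>9/4$.

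**Theorem 1** *There is a randomized algorithm that runs in time $\tilde O(n^{\omega+1/2}/\varepsilon^4)$ and outputs a rational matrix $D$ satisfying all the constraints of (1) exactly. With high probability, $c(D)/d(D)\le(1+\varepsilon)\alpha^*$.*

Even with schoolbook multiplication the time is $\tilde O(n^{3.5}/\varepsilon^4)$. Randomness is used only to build the tree.

The method also covers stronger relaxations. For $A\subseteq V$, let $\chi_A$ be the cut metric, which is 1 on pairs separated by $A$ and 0 on the others. A *$k$-local inequality* is a constraint $q(D)\ge0$, where $q$ is a nonzero linear form in the distances among at most $k$ points and $q(\chi_A)\ge0$ for all $A$.

**Theorem 2** *Fix $k$, and let $\mathcal F$ be a set of $k$-local inequalities whose coefficients are integers bounded by a constant. The guarantee of Theorem 1 holds for the relaxation obtained by adding $\mathcal F$ to (1), with running time*

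$$\tilde O\left(\frac{|\mathcal F|}{\varepsilon^3}+\frac{n^{\omega+1/2}}{\varepsilon^4}\right).$$

For example, take $\mathcal F$ to contain the facets of the cut cone on every set of $k$ points. The resulting relaxation requires every $k$ points to embed isometrically in $\ell_1$. For fixed $k\ge3$ and $\varepsilon$, we solve it in time $\tilde O(n^k)$.

| Relaxation | Earlier bound | This paper (feasible, factor $1+\varepsilon$) |
|---|---|---|
| (1), uniform demands | $\tilde O(n^3/\varepsilon^2)$, additive violations [5] | $\tilde O(n^{\omega+1/2}/\varepsilon^4)$ |
| (1), general demands | $\tilde O(n^{4.5})$ by interior points, as quoted in [5] | $\tilde O(n^{\omega+1/2}/\varepsilon^4)$ |
| (1), with every $k$ points in $\ell_1$ | general-purpose SDP solvers | $\tilde O(n^k/\varepsilon^3+n^{\omega+1/2}/\varepsilon^4)$ |

**Figure 1. Running times for relaxations of SPARSEST CUT.**

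## 2. An outline of the method

We describe the algorithm in five steps. Section 3 implements its oracle, and Section 4 analyzes the whole.

**Step I: Bounding the optimum with a tree.** For a weighting $\mu$ of pairs, let $\mu(\partial S)$ be the total weight of the pairs separated by $S$. We use the following result of Räcke, Shah, and Täubig [20], with the running time obtained by Peng [18].

**Theorem 3** *In time $\tilde O(n^2)$ one can compute a laminar family $\mathcal T$ of nonempty proper subsets of $V$ that contains all singletons, and in which each vertex lies in at most $h=O(\log n)$ sets. With high probability, every $\mu\ge0$ with $\mu(\partial S)\le c(\partial S)$ for all $S\in\mathcal T$ can be routed as a multicommodity flow with congestion at most $\beta=\log^{O(1)}n$.*

Assume from now on that the routing property holds. It implies that $\mu(D)\le\beta c(D)$ for every such $\mu$ and every metric $D$.

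Let $N=|\mathcal T|\le2n$ and $w_S=c(\partial S)\ge1$. Put $\alpha_0=\min_{S\in\mathcal T} w_S/d(\partial S)$. This is the ratio of a cut, and $\mu=\alpha_0d$ satisfies the hypothesis above. Hence

$$\alpha_0/\beta\le\alpha^*\le\alpha_0 .$$

Let $P(x,y)$ be the collection of sets in $\mathcal T$ that separate $x$ from $y$. It has at most $2h$ members. For a nonnegative vector $s$ indexed by $\mathcal T$, and for $P\subseteq\mathcal T$, write

$$s(P)=\sum_{S\in P}s_S,\qquad |s|=\sum_S w_Ss_S .$$

Thus $|s|$ is the cost, under $c$, of the tree metric $s(P(x,y))$.

**Step II: Reduction to a feasibility problem.** Our variables are matrices indexed by $\mathcal T\times\mathcal T$. They need not be symmetric, except that $G\succeq0$ always means symmetric and positive semidefinite. Define

$$m(M)_S=\max_{S'}|M_{SS'}|,\qquad \|M\|=|m(M)| .$$

Let $a_x\in\{0,1\}^{\mathcal T}$ indicate the sets containing $x$, and put

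$$D^M_{xy}=(a_x-a_y)^TM(a_x-a_y).$$

If $G\succeq0$, then $D^G$ is a squared Euclidean distance. The next lemma shows that the triangle inequalities allow a converse with small entries.

**Lemma 1** *Every feasible $D$ equals $D^G$ for some $G\succeq0$ with $\|G\|\le2h\beta\,c(D)$.*

PROOF: By linear programming duality, the minimum of $|s|$ subject to $s\ge0$ and $s(P(x,y))\ge D_{xy}$ equals the maximum of $\mu(D)$ subject to $\mu\ge0$ and $\mu(\partial S)\le w_S$. So there is such an $s$ with $|s|\le\beta c(D)$.

For $S\in\mathcal T\cup\{V\}$ and $x\in S$, let the depth of $x$ in $S$ be $\sum_{x\in S'\subsetneq S}s_{S'}$. Let $x_S$ be a vertex of least depth in $S$, and let $f_S$ be that depth. Let $S^+$ be the parent of $S$ in $\mathcal T\cup\{V\}$, and put $u_S=v_{x_S}-v_{x_{S^+}}$. The sum $\sum_{S\ni x}u_S$ telescopes to $v_x-v_{x_V}$. Therefore the Gram matrix $G$ of the $u_S$ satisfies $D^G=D$.

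For any four vertices,

$$2\langle v_x-v_y,\,v_z-v_{z'}\rangle=(D_{xz'}-D_{yz'})+(D_{yz}-D_{xz}).$$

By the triangle inequality, the right side is at most $2D_{xy}$ in absolute value. Hence $m(G)_S\le\|u_S\|_2^2$. Both $x_S$ and $x_{S^+}$ have depth at most $f_S+s_S$ in $S^+$, so $\|u_S\|_2^2\le2(f_S+s_S)$.

Finally, average the depth in $S$ over the inner endpoints of the edges leaving $S$, weighted by capacity. An edge that leaves $S$ from $S'\subsetneq S$ also leaves $S'$. This gives

$$w_Sf_S\le\sum_{S'\subsetneq S}w_{S'}s_{S'} .$$

Each $S'$ has at most $h-1$ strict supersets in $\mathcal T$, so $\|G\|\le2h|s|$. □

Given a guess $\alpha\le\alpha_0$, define the linear functional $F(M)=c(D^M)-\alpha\,d(D^M)$. We have $|D^M_{xy}|\le2h\,m(M)(P(x,y))$ and $\alpha\,d(\partial S)\le w_S$. It follows that

$$|F(M)|\le4h\|M\|.\tag{2}$$

The *feasibility problem* is to find a feasible $D$ with $c(D)<\alpha\,d(D)$, or to declare correctly that $\alpha^*>\alpha/(1+\varepsilon)$.

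Put $\delta=\varepsilon/(2h\beta)$. Suppose that $\alpha^*\le\alpha/(1+\varepsilon)$. Then an optimal $D$ has $c(D)-\alpha d(D)\le-\varepsilon c(D)<0$. Applying Lemma 1 and rescaling, we obtain a matrix $G^*$ such that

$$G^*\succeq0,\qquad \|G^*\|=1,\qquad F(G^*)\le-\delta,\qquad D^{G^*}\text{ is feasible}.\tag{3}$$

**Step III: Repairing violated constraints.** For $s\ge0$, define

$$U^s_{xy}=\max_{S\in P(x,y)}s_S,\qquad U^s_{xx}=0 .$$

Since $P(x,z)\subseteq P(x,y)\cup P(y,z)$, this is an ultrametric. It satisfies $c(U^s)\le|s|$.

For $t\ge0$, the relation $U^s_{xy}\le t$ defines a partition $\Pi_t$ of $V$. Let $A_t$ be a uniformly random union of its blocks. Then

$$U^s=\int_0^\infty 2\,\mathbb E[\chi_{A_t}]\,dt.\tag{4}$$

So $U^s$ is a nonnegative combination of cut metrics, and in particular it is feasible.

We express the constraints as *tests*. A test $j$ consists of a linear functional $g_j$ and a nonempty collection $P_j\subseteq\mathcal T$. We need three properties, with a parameter $\theta\ge4h$ that is $O(\log n)$.

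- **(T1)** $|P_j|\le\theta$, and $|g_j(M)|\le\theta\, m(M)(P_j)$ for all $M$.
- **(T2)** If $G\succeq0$ and $D^G$ is feasible, then $g_j(G)\le0$.
- **(T3)** If $G\succeq0$, $s\ge0$, and $g_j(G)\le s(P_j)$ for all $j$, then $D^G+\theta U^s$ is feasible.

For (1), there is one test for each ordered triple with $x\ne y$:

$$g_{xyz}(M)=-(a_x-a_y)^TM(a_z-a_y),\qquad P_{xyz}=P(x,y).$$

**Lemma 2** *These tests satisfy (T1)–(T3) for every $\theta\ge4h$.*

PROOF: The vector $a_x-a_y$ is supported on $P(x,y)$, and $a_z-a_y$ has at most $2h$ nonzero entries. This gives (T1).

For symmetric $G$ we have $2g_{xyz}(G)=D^G_{xz}-D^G_{xy}-D^G_{yz}$. This gives (T2).

For (T3), let $x,y,z$ be distinct. The tests $(x,y,z)$ and $(z,y,x)$ take the same value on $G$, so

$$D^G_{xz}-D^G_{xy}-D^G_{yz}\le4h\min\{U^s_{xy},U^s_{yz}\}.$$

Since $U^s$ is an ultrametric, $U^s_{xy}+U^s_{yz}-U^s_{xz}\ge\min\{U^s_{xy},U^s_{yz}\}$. Hence $D^G+\theta U^s$ satisfies the triangle inequality. It is also a sum of two squared Euclidean distances. □

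The matrix that passes the tests need not be the one that is positive semidefinite, provided that the two are close.

**Corollary 1** *Suppose that $G\succeq0$, $s\ge0$, and $g_j(M)\le s(P_j)$ for all $j$. Let $s'=s+\theta\,m(G-M)$. Then $D=D^G+\theta U^{s'}$ is feasible, and*

$$c(D)-\alpha\,d(D)\le F(M)+\theta|s|+2\theta^2\|G-M\| .$$

PROOF: By (T1) we have $g_j(G)\le s'(P_j)$, so (T3) applies. The left side is at most $F(G)+\theta|s'|$. Now use (2) and $|s'|=|s|+\theta\|G-M\|$. □

**Step IV: The inner SDP.** The algorithm keeps a probability vector $p$ on $\mathcal T$. The vector $\ell_S=p_S/w_S$, which has $|\ell|=1$, is its current guess for $m(G^*)$. The oracle either makes progress with entries bounded by $2\ell$, or indicates how to improve the guess. Set $L=20\theta^2$ and $\gamma=\delta/64$.

**Theorem 4** *Let $B$ be a linear functional with $|B(M)|\le3\theta^2\|M\|$ for all $M$, and suppose that $\min_Sp_S\ge n^{-O(1)}$. There is an algorithm* ORACLE *that is given $p$ and the coefficients of $B$, the latter to accuracy $(\varepsilon/n)^{C}$ for a large constant $C$. It runs in time $\tilde O(n^{\omega+1/2}/\varepsilon)$ and returns one of the following.*

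*(a) A* step: *matrices $M'$ and $G'\succeq0$ with $m(M')\le2\ell$ and*

$$B(M')+2\theta^2\|G'-M'\|\le-\gamma .$$

*(b)* Prices *$\pi\in[0,L]^{\mathcal T}$ with $\sum_Sp_S\pi_S\le\delta/4$, such that*

$$\sum_Sw_S\,m(G^*)_S\,\pi_S\ge\delta/2$$

*for every $G^*\succeq0$ with $\|G^*\|=1$ and $B(G^*)\le-\delta$.*

**Step V: The outer SDP.** Initially $p$ is uniform. The algorithm proceeds in *phases*, and $\ell$ is fixed within a phase.

Let $\nu$ be the number of tests, and let $\tau_j$ be the least integer power of two that is at least $\max_{S\in P_j}\ell_S$. By (T1),

$$\ell(P_j)/\theta\le\tau_j\le2\ell(P_j).\tag{5}$$

A phase maintains $M$, $G$, and $s$, all starting at zero. These determine the weight of each test and the load on each set:

$$\lambda_j=\frac1\nu\exp\left(\frac{g_j(M)-s(P_j)}{\tau_j}\right),\qquad \mathrm{load}_S=\sum_{j:\,S\in P_j}\lambda_j .$$

The parameters are

$$\eta=\frac{\gamma}{32\theta^5},\qquad \Lambda=\ln\big(2\theta\nu\max_Sw_S\big),\qquad T=\left\lceil\frac{6+4\theta\Lambda}{\eta\gamma}\right\rceil .$$

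A phase repeats the following round up to $T$ times.

1. Call ORACLE with $B=F+\sum_j\lambda_jg_j$.
2. If it returns prices, multiply each $p_S$ by $1+\pi_S/L$, normalize $p$, and end the phase.
3. Otherwise set $M\leftarrow M+\eta M'$ and $G\leftarrow G+\eta G'$.
4. Visit each $S$ once, and raise $s_S$ if necessary so that $\mathrm{load}_S\le2\theta w_S$. Never raise it past the point where $\mathrm{load}_S=\theta w_S$.

If a phase completes $T$ rounds, we apply Corollary 1 to $M$, $G$, and $s+2\Lambda\ell$, and output the result. If $\lceil11L\ln N/\delta\rceil$ phases end with prices, we declare that $\alpha^*>\alpha/(1+\varepsilon)$.

## 3. Implementing ORACLE using matrix multiplication

Let $W$ be the diagonal matrix of the $w_S$. We work in the Euclidean norm

$$\|M\|_w=\|W^{1/2}MW^{1/2}\|_F .$$

Let $\mathrm{dist}(M)$ be the distance in this norm from $M$ to the cone $\{G\succeq0\}$. For $G\succeq0$ we have $G_{SS'}^2\le G_{SS}G_{S'S'}$, and hence

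$$\|G\|_w\le\|G\|.\tag{6}$$

For symmetric $A$ write $|A|=(A^2)^{1/2}$. The nearest point of the cone to $M$ is $\frac12W^{-1/2}(A+|A|)W^{-1/2}$, where $A$ is the symmetric part of $W^{1/2}MW^{1/2}$.

This nearest point may be far from $M$ in the norm $\|\cdot\|$, because that norm is very sensitive to entries in heavy rows and light columns. The next lemma leaves such entries unchanged.

**Lemma 3** *There is a $K=O(\sqrt n\log n)$ such that every $M$ admits a $G\succeq0$ with $\|G-M\|\le K\,\mathrm{dist}(M)$. The construction uses two matrix absolute values and $O(n^2)$ further operations.*

PROOF: Let $Y$ be the nearest point of the cone, and put $E=M-Y$. Order $\mathcal T$ by weight, breaking ties arbitrarily. Let $E'$ be the symmetric matrix with $E'_{SS'}=E_{SS'}$ whenever $S'$ is not later than $S$. Then $\|E'\|_w\le\sqrt2\|E\|_w$. Define

$$H=W^{-1/2}\,\big|W^{1/2}E'W^{1/2}\big|\,W^{-1/2}.$$

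We have $H\succeq0$, $H+E'\succeq0$, and $\|H\|_w=\|E'\|_w$.

Divide $\mathcal T$ into $\kappa=O(\log n)$ classes according to $\lfloor\log_2w_S\rfloor$. Let $H^\circ$ be the block diagonal part of $H$ for these classes. If a vector $u$ is split by class as $\sum_iu_i$, then $u^THu\le\kappa\sum_iu_i^THu_i$ by Cauchy–Schwarz. So $\kappa H^\circ\succeq H$, and therefore

$$G=Y+E'+\kappa H^\circ\succeq0 .$$

The difference $R=G-M=(E'-E)+\kappa H^\circ$ has $\|R\|_w\le4\kappa\|E\|_w$. Moreover $R_{SS'}=0$ whenever $w_{S'}<w_S/2$. Hence

$$w_S\,m(R)_S\le\Big(2\sum_{S'}w_Sw_{S'}R_{SS'}^2\Big)^{1/2}.$$

Summing over $S$ gives $\|R\|\le\sqrt{2N}\,\|R\|_w$. We may take $K=6\kappa\sqrt N$. □

**Lemma 4** *Let $A$ be a symmetric $N\times N$ matrix with entries at most $(n/\varepsilon)^{O(1)}$. Then $|A|$ can be computed to any accuracy $\xi=(\varepsilon/n)^{O(1)}$ in time $\tilde O(n^\omega)$.*

PROOF: Scale $A$ to have operator norm at most 1. Run the Newton–Schulz iteration $X\leftarrow(3X-X^3)/2$, starting from $X=A$.

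This map is odd and keeps an eigenvalue $u\in(0,1]$ in that interval. It multiplies $u$ by at least $11/8$ while $u\le1/2$, and afterwards it multiplies $1-u$ by at most $5/8$. After $O(\log(1/\xi))$ iterations, $AX$ is therefore within $\xi$ of $|A|$. Eigenvalues of $A$ smaller than $\xi$ in absolute value contribute an error of at most $\xi$ at every stage.

Each iteration magnifies rounding errors by at most a constant factor, so $O(\log(n/\xi))$ bits suffice. □

PROOF: **[Theorem 4]**

Let $\phi$ be the convex function on $[0,\infty)$ with $\phi(0)=0$ and

$$\phi'(r)=L\min\{1,\max\{r-1,0\}\} .$$

Set $\sigma=\delta/2$ and $\Gamma=1024\,\theta^4K^2/\delta$. Consider the strongly convex function

$$J(M)=B(M)+\frac\Gamma2\mathrm{dist}(M)^2+\frac\sigma2\|M\|_w^2+\sum_Sp_S\,\phi\!\left(\frac{m(M)_S}{\ell_S}\right).$$

Let $\hat M$ be its minimizer, and put

$$r_S=m(\hat M)_S/\ell_S,\qquad \pi_S=\phi'(r_S),\qquad \Delta=-B(\hat M).$$

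The derivative of $t\mapsto J(t\hat M)$ vanishes at $t=1$. This says that

$$\Delta=\Gamma\,\mathrm{dist}(\hat M)^2+\sigma\|\hat M\|_w^2+\sum_Sp_Sr_S\pi_S.\tag{7}$$

All the terms on the right are nonnegative. We consider two overlapping cases.

*Case 1: $\Delta\le\delta/8$.* We return the prices $\pi$. Since $\pi_S>0$ only when $r_S>1$, (7) gives $\sum_Sp_S\pi_S\le\delta/8$.

Let $G^*$ be as in (b). Adding $tG^*$ to $\hat M$, for $t>0$, does not increase $\mathrm{dist}$. It increases each $m(\cdot)_S$ by at most $t\,m(G^*)_S$. Since it cannot decrease $J$, letting $t\to0$ gives

$$0\le B(G^*)+\sigma\|\hat M\|_w\|G^*\|_w+\sum_Sw_S\,m(G^*)_S\,\pi_S .$$

By (6) and (7), the middle term is at most $\sqrt{\sigma\Delta}\le\delta/4$. So the last sum is at least $3\delta/4$.

*Case 2: $\Delta\ge\delta/16$.* Obtain $M'$ by truncating the entries in row $S$ of $\hat M$ to $[-2\ell_S,2\ell_S]$. A row changes only if $r_S>2$, and then $\pi_S=L$. By (7), $\|\hat M-M'\|\le\Delta/L$.

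Apply Lemma 3 to $\hat M$ to obtain $G'$. By (7) again, $\|G'-\hat M\|\le K\sqrt{\Delta/\Gamma}$. Therefore

$$B(M')+2\theta^2\|G'-M'\|\le-\Delta+\frac{5\theta^2\Delta}{L}+2\theta^2K\sqrt{\frac\Delta\Gamma}\le-\frac\Delta2\le-\frac\delta{32}.$$

*Computing $\hat M$.* In the norm $\|\cdot\|_w$, the first three terms of $J$ form a $\sigma$-strongly convex function whose gradient is $(\Gamma+\sigma)$-Lipschitz. We use the accelerated proximal gradient method. It comes within $\xi=(\varepsilon/n)^{O(1)}$ of the minimizer in

$$\tilde O\big(\sqrt{\Gamma/\sigma}\big)=\tilde O(\sqrt n/\varepsilon)$$

iterations. This bound tolerates errors in the gradients and proximal steps that are a sufficiently high power of $\varepsilon/n$ [22, Proposition 4].

A gradient requires one projection onto the cone, which takes time $\tilde O(n^\omega)$ by Lemma 4. The proximal step for the last term of $J$ separates by rows. In each row it truncates a given vector at a level that minimizes a convex function of one variable. Bisection finds all these levels in time $\tilde O(n^2)$.

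*Precision.* By strong convexity, $\hat M$ is a Lipschitz function of $B$. In turn, $\Delta$, $\pi$, $M'$, and $G'$ are Lipschitz functions of $\hat M$ and $B$ on the relevant bounded range. (For $G'$, recall that $A\mapsto|A|$ is 1-Lipschitz in the Frobenius norm.) All these constants are polynomial in $n/\varepsilon$.

We choose the case by comparing the computed $\Delta$ with $3\delta/32$. We round $M'$ toward zero, and we add a tiny multiple of the identity to the computed $G'$ so that it is exactly positive semidefinite. Each bound proved above is stronger than required by at least $\delta/64$, which absorbs these errors. □

## 4. Application to SPARSEST CUT

### 4.1. The analysis of the outer SDP

Raising any $s_S$ can only lower the weights. So a single pass in line 4 achieves

$$\mathrm{load}_S\le2\theta w_S\quad\text{for all }S.\tag{8}$$

This also holds at the start of a phase, when every load is at most 1. By (2), (T1), and (8),

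$$|B(M')|\le\theta\|M'\|+\theta\sum_S\mathrm{load}_S\,m(M')_S\le3\theta^2\|M'\|$$

for every $M'$, as ORACLE requires.

**Lemma 5** *If a phase completes $T$ rounds, its output $D$ is feasible and satisfies $c(D)<\alpha\,d(D)$.*

PROOF: We track the potential

$$\Psi=\sum_j\tau_j\lambda_j+F(M)+\theta|s|+2\theta^2\|G-M\| .$$

By (5), $\sum_j\tau_j\lambda_j\le2\sum_S\ell_S\,\mathrm{load}_S$. Hence $\Psi\le2$ initially. Also, by (8), $\sum_j\tau_j\lambda_j\le4\theta$ at the start of every round.

Line 4 does not increase $\Psi$. Indeed $\partial\Psi/\partial s_S=\theta w_S-\mathrm{load}_S$, which is nonpositive whenever $s_S$ is being raised.

Line 3 multiplies $\lambda_j$ by $e^{u_j}$, where $u_j=\eta g_j(M')/\tau_j$. By (T1) and (5), $|u_j|\le2\theta^2\eta\le1$. Using $e^u\le1+u+u^2$, the change in $\Psi$ is at most

$$\eta\left(B(M')+2\theta^2\|G'-M'\|\right)+4\theta\,(2\theta^2\eta)^2\le-\eta\gamma+16\theta^5\eta^2=-\frac{\eta\gamma}2 .$$

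So after $T$ rounds, $\Psi\le-1-2\theta\Lambda$.

At that point (8) gives $\lambda_j\le2\theta\max_Sw_S$ for every $j$. Taking logarithms and using (5),

$$g_j(M)\le s(P_j)+\Lambda\tau_j\le(s+2\Lambda\ell)(P_j).$$

Corollary 1 now shows that $D$ is feasible and that $c(D)-\alpha d(D)\le\Psi+2\theta\Lambda\le-1$. □

**Lemma 6** *If $\alpha^*\le\alpha/(1+\varepsilon)$, then fewer than $\lceil11L\ln N/\delta\rceil$ phases end with prices. In every run, $\min_Sp_S=\Omega(N^{-4})$.*

PROOF: Take $G^*$ as in (3), and let $p^*_S=w_S\,m(G^*)_S$. This is a probability vector. By (T2), $B(G^*)\le F(G^*)\le-\delta$ in every round, so all prices satisfy $\sum_Sp_S^*\pi_S\ge\delta/2$.

Since $\ln(1+u)\ge u\ln2$ on $[0,1]$, each update of $p$ increases $\sum_Sp^*_S\ln p_S$ by at least

$$\frac{\ln2}{L}\sum_Sp^*_S\pi_S-\frac1L\sum_Sp_S\pi_S\ \ge\ \left(\frac{\ln2}2-\frac14\right)\frac\delta L\ >\ \frac\delta{11L}.$$

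This sum starts at $-\ln N$ and is never positive, which proves the first claim.

For the second claim, each normalization divides by at most $1+\delta/(4L)$, and there are at most $\lceil11L\ln N/\delta\rceil$ of them. □

Lemmas 5 and 6 show that the algorithm solves the feasibility problem. It uses $\tilde O(1/\varepsilon)$ phases of $T=\tilde O(1/\varepsilon^2)$ rounds each.

### 4.2. Handling the triangle inequalities implicitly

Listing the weights would take time $n^3$ in each round. We compute only the sums of weights that the algorithm needs.

**Lemma 7** *For the tests of Lemma 2, line 4 and the computation of $B$ to accuracy $(\varepsilon/n)^{O(1)}$ take time $\tilde O(n^\omega/\varepsilon)$ per round.*

PROOF: Put $X_{xz}=a_x^TMa_z$. Each $a_x$ has at most $h$ nonzero entries, so the map $M\mapsto X$ and its adjoint take time $\tilde O(n^2)$. We have

$$g_{xyz}(M)=(X_{yz}-X_{xz})+(X_{xy}-X_{yy}).$$

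Thus the coefficients of $B$ are determined by the three marginals $\sum_z\lambda_{xyz}$, $\sum_y\lambda_{xyz}$, and $\sum_x\lambda_{xyz}$.

The number $\tau_{xyz}$ depends only on $x$ and $y$. By Lemma 6 it takes $O(\log n)$ values, and we treat each value $\tau$ separately. Partition $V$ by the relation $U^\ell_{xy}\le\tau$. Let $\bar x$ be a fixed representative of the block of $x$, and set

$$E_{xz}=(X_{xz}-X_{\bar xz})/\tau .$$

Throughout the phase, $m(M)\le2\eta T\ell$, and $\eta T=\tilde O(1/\varepsilon)$. Hence

$$|E_{xz}|\le\frac h\tau\,m(M)(P(x,\bar x))\le4h^2\eta T=\tilde O(1/\varepsilon).$$

If $\tau_{xyz}=\tau$, then $\bar x=\bar y$, and so

$$\lambda_{xyz}=Q_{xy}\,e^{-E_{xz}}e^{E_{yz}},\qquad Q_{xy}=\frac1\nu\exp\left(\frac{X_{xy}-X_{yy}-s(P(x,y))}\tau\right).$$

Set $Q_{xy}=0$ for all other pairs. Each of the three marginals is now one product of $n\times n$ matrices, followed by an entrywise multiplication.

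The same estimate as for $E$ shows that $Q_{xy}\le\exp(\tilde O(1/\varepsilon))$. Fixed-point numbers with $\tilde O(1/\varepsilon)$ bits therefore give the marginals to the required accuracy. All the terms are nonnegative, so the exponentials themselves are needed only to relative accuracy $(\varepsilon/n)^{O(1)}$.

Line 4 needs only the totals $\sum_z\lambda_{xyz}$. These depend on $s$ through one explicit factor for each pair. For a given $S$, one evaluation of the load involves at most $2|S|n$ pairs, and $\sum_S|S|\le hn$. It suffices to know each load within ten percent, and bisection finds a suitable $s_S$ in $\tilde O(1)$ evaluations. The whole pass takes time $\tilde O(n^2)$. □

PROOF: **[Theorem 1]**

Build $\mathcal T$, and consider the guesses $\alpha_i=\alpha_0(1+\varepsilon)^{-i}$, down to the first one below $\alpha_0/\beta$. For $i=0$, a cut gives a feasible solution of value $\alpha_0$. For the last guess, there is no solution of value at most $\alpha_i$.

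Binary search therefore finds an $i$ for which we hold a feasible solution of value at most $\alpha_i$, and know that $\alpha^*>\alpha_{i+1}/(1+\varepsilon)$. This solution is within a factor $(1+\varepsilon)^2$ of the optimum. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated ratio.

There are $\tilde O(1/\varepsilon^3)$ rounds in all. By Theorem 4 and Lemma 7, each takes time $\tilde O(n^{\omega+1/2}/\varepsilon)$.

It remains to account for rounding. We round $\eta$ down to a power of two, round $\Lambda$ up to an integer, and define $T$ from these values. The proof of Lemma 5 still applies. We store $M$, $G$, and $s$ as exact sums of their increments, which have $O(\log(n/\varepsilon))$ bits. We round $p$ to the same precision, keeping its sum equal to 1. The gap between $\frac{\ln2}2-\frac14$ and $\frac1{11}$ in Lemma 6 absorbs this error.

The guarantees of ORACLE and the bound (8) hold for the true weights. So the output is a rational matrix that is exactly feasible. Its feasibility does not depend on the routing property of $\mathcal T$. □

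## 5. Extensions to stronger relaxations

Sections 3 and 4.1 used nothing about the tests except (T1)–(T3). Lemma 1 holds for any relaxation that includes the constraints of (1). To prove Theorem 2, it is therefore enough to supply tests for each additional inequality.

Let $q(D)=\sum_{x<y}q_{xy}D_{xy}$ belong to $\mathcal F$, and let $I$ be the set of at most $k$ points that it involves. Let $Z$ be the Laplacian of the signed weights $q_{xy}$ on $I$. Then

$$q(\chi_A)=1_A^TZ1_A,\qquad q(D^M)=\sum_{x,y\in I}Z_{xy}\,a_x^TMa_y .$$

Call a partition $\Pi$ of $I$ *null* if $q(\chi_A)=0$ for every union $A$ of its blocks. The partition with one block is null. Applying the definition to single blocks and to pairs of blocks shows that, for a null partition,

$$1_A^TZ1_{A'}=0\quad\text{for all blocks }A,A'.\tag{9}$$

In particular the partition into singletons is not null, because $q\ne0$.

For each null partition, let $\bar x$ be a fixed representative of the block of $x$. We introduce the test

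$$g_{q,\Pi}(M)=-\sum_{x,y\in I}Z_{xy}\,(a_x-a_{\bar x})^TM(a_y+a_{\bar y}),\qquad P_{q,\Pi}=\bigcup_{x\in I}P(x,\bar x).$$

**Lemma 8** *These tests, together with those of Lemma 2, satisfy (T1)–(T3) for the strengthened relaxation, with $\theta=O(h)$.*

PROOF: We have $|P_{q,\Pi}|\le2hk$ and $\sum_{x,y}|Z_{xy}|=O(1)$. This gives (T1) as in Lemma 2.

Expand $g_{q,\Pi}(G)$ for symmetric $G$. The two mixed terms cancel by symmetry, and the term involving only representatives vanishes by (9). Thus $g_{q,\Pi}(G)=-q(D^G)$, which gives (T2).

For (T3), restrict the partitions $\Pi_t$ of Step III to $I$. Let $t_0$ be the least $t\ge0$ for which the restriction is null, and call that restriction $\Pi$. Every $S\in P_{q,\Pi}$ separates two points at $U^s$-distance at most $t_0$, so $s_S\le t_0$. The test $(q,\Pi)$ therefore gives

$$q(D^G)\ge-2hk\,t_0 .$$

For $t<t_0$, some union $A$ of blocks has $q(\chi_A)>0$. By integrality, $q(\chi_A)\ge1$. The random set $A_t$ meets $I$ in this union with probability at least $2^{-k}$, and $q$ is nonnegative on all cuts. By (4),

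$$q(U^s)\ge2^{1-k}t_0 .$$

Hence $q(D^G+\theta U^s)\ge0$ as soon as $\theta\ge2^kkh$. The constraints of (1) hold by Lemma 2. □

PROOF: **[Theorem 2]**

Run the algorithm with the enlarged set of tests. Cut metrics remain feasible, so the bounds of Step I still hold.

There are $O(|\mathcal F|)$ new tests. Each involves $O(1)$ entries of the matrix $X$ of Lemma 7 and contributes to $O(h)$ loads. We compute their weights one at a time, and we treat the triangle tests as before. This adds time $\tilde O(|\mathcal F|)$ to each of the $\tilde O(1/\varepsilon^3)$ rounds. □

## 6. Conclusions and Future Work

For polynomially bounded weights and fixed $\varepsilon$, the Goemans–Linial relaxation can be solved to within a factor $1+\varepsilon$ in less time than it takes to list its constraints. Since the solution is exactly feasible, any rounding procedure for the relaxation applies to it unchanged.

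Our results concern ratio relaxations on undirected graphs. They do not cover the relaxations of BALANCED SEPARATOR or MIN UNCUT, which require unit vectors. The repair in Corollary 1 is small on average over the edges, but it may lengthen individual vectors considerably. Directed problems are not covered either, because Theorem 3 is specific to undirected graphs.

The factor $\sqrt n$ in the running time enters only through the constant $K$ of Lemma 3. A faster solver for the inner SDP would therefore speed up the whole algorithm, since the remaining work is $\tilde O(n^\omega/\varepsilon^4)$. We have not proved any lower bound, and we have not tried to optimize the power of $1/\varepsilon$ or the logarithmic factors.
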